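\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Finite-time Error Bound for\\ Preconditioned Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean squared error bound of Li, Chen, Carlson and Carin for preconditioned Stochastic Gradient Langevin Dynamics is hard to check for two reasons. One is that its proof imports the key one-step estimate, while the standard self-contained argument expands the update to fourth order and bounds seven sums separately. The other is that some of its hypotheses are tacit. We give a one-page proof that averages each update with its mirror image. It uses three Taylor inequalities, one martingale and one remainder, and it shows that the gradient-noise term in the bound can be deleted. With the original three derivatives of the Poisson solution, the constant involves the step sizes through $\sum_t\epsilon_t^2$. With a fourth derivative, this dependence disappears. We also give counterexamples to the statement as printed, which show why the tacit hypotheses are needed.
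\end{abstract}

\section{Introduction}
Preconditioned Stochastic Gradient Langevin Dynamics (pSGLD) estimates a posterior expectation $\bar\phi$ by an average $\hat\phi$ of $T$ iterates, weighted by the step sizes $\epsilon_t$. Theorem~1 of \citet{li} bounds the mean squared error (MSE) as
\begin{equation}\label{eq:target}
\E(\hat\phi-\bar\phi)^2\le C\left(\sum_{t=1}^T\frac{\epsilon_t^2}{S_T^2}\E\|\Delta V_t\|^2+\frac1{S_T}+\frac{Q_T^2}{S_T^2}\right),
\qquad S_T=\sum_{t=1}^T\epsilon_t,\quad Q_T=\sum_{t=1}^T\epsilon_t^2 .
\end{equation}
Here $\Delta V_t$ measures the minibatch error, and $C$ is said to be independent of $\{\epsilon_t\}$. The proof follows a solution $\psi$ of a Poisson equation along the iterates. It has two tasks: (\textit{i}) to compute the mean change of $\psi$ in one step, and (\textit{ii}) to add up the fluctuations around that mean. A direct Taylor expansion mixes the two, since each monomial in the drift and the noise contributes a mean or a fluctuation of its own.

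We keep the tasks apart. Write a step as $x\mapsto x+u+w$, with drift $u$ and Gaussian noise $w$. The mirror image $x+u-w$ has the same law, so task (\textit{i}) reduces to a central second difference at $x+u$. For task (\textit{ii}) we do not expand at all, and bound the whole fluctuation by its variance. The argument uses no diffusion semigroup and no theory of integrators. It does not differentiate the preconditioner, and the step sizes need not be small or monotone.

The theorem of Li et al.\ is false if read literally, so we state at the outset what is proved. We keep their conditions on $\psi$, and make explicit two things that their proof takes for granted: the drift has bounded moments, and the preconditioned minibatch error has mean zero. This gives \eqref{eq:target} for all $T$, with a constant proportional to $1+\sum_t\epsilon_t^2$. The same proof removes that factor when $\psi$ has a fourth derivative. Proposition~\ref{prop:examples} shows that none of these three additions can simply be omitted.

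\section{Related Work}
The use of a Poisson equation to split an Euler average into a boundary term, a martingale and a remainder is classical, and we adopt it. \citet{lp} use it with decreasing steps. \citet[Theorem 5.2]{mst} give the simplest complete proof of an MSE bound of this kind that we know. They work on a torus with a constant step, expand to fourth order, and estimate four martingales and three remainder sums. \citet{vzt} carry that argument to SGLD on $\R^d$, absorbing the gradient noise into the constant as we do. \citet{ttv} treat decreasing steps. Their consistency proof uses a single martingale and a remainder of order $\epsilon_t^{3/2}$ for compactly supported functions, while their central limit theorem uses a fifth-order expansion.

The form \eqref{eq:target} is due to \citet{cdc}, who start from the local order of the integrator and expand the Kolmogorov operator. Li et al.\ quote their one-step estimate from that paper. Later analyses extend this route to other samplers \citep{mensch} or use a discrete Poisson equation \citep{lyz}. Separately, \citet{rn} argue, through a small-step limit and experiments, that the moving average in pSGLD changes its stationary law.

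Reflecting the noise is the antithetic device of \citet{hm}, and the vanishing of odd Gaussian moments is also what drives the expansions above. Our contribution is to arrange these facts so that the term-by-term expansion is unnecessary.

\section{Preliminaries}
Let $\rho(\theta)\propto p(\theta)\prod_{i=1}^Np(d_i|\theta)$ be a posterior density on $\R^d$. At iteration $t$, a fresh uniform minibatch $\Dc^t$ of size $n$ is drawn, and $\bar g_t$ denotes the average of $\nabla\log p(d_i|\theta_t)$ over it. For a test function $\phi$, put
\[
\bar\phi=\int\phi(\theta)\rho(\theta)\,d\theta,\qquad \hat\phi=\frac1{S_T}\sum_{t=1}^T\epsilon_t\phi(\theta_t).
\]
The step sizes are positive and deterministic. Li et al.\ restrict them as follows.

\begin{assumption}\label{ass:steps}
The sequence $\{\epsilon_t\}$ is strictly decreasing, $S_T\to\infty$, and $Q_\infty=\sum_{t\ge1}\epsilon_t^2<\infty$.
\end{assumption}

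We write $|\cdot|$ for the Euclidean norm, $\|D^k\psi\|$ for the operator norm of the $k$th derivative, and $\|X\|_2=(\E X^2)^{1/2}$. The only result quoted in the main proof is the Gaussian Poincar\'e inequality \citep[Theorem 3.20]{blm}: if $\xi\sim\Nc(0,I)$ and $f$ is continuously differentiable, then
\begin{equation}\label{eq:poincare}
\Var f(\xi)\le\E|\nabla f(\xi)|^2 .
\end{equation}

\section{The Preconditioned Sampler}
The pSGLD update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\epsilon_tb_t+\sqrt{\epsilon_t}\,G_t^{1/2}\xi_t,
\qquad b_t=\tfrac12\big[G_t\big(\nabla\log p(\theta_t)+N\bar g_t\big)+\Gamma_t\big],
\end{equation}
where $G_t$ is positive definite and $\Gamma_{t,i}=\sum_j\partial G_{t,ij}/\partial\theta_j$. Li et al.\ use the RMSprop preconditioner, defined coordinatewise by
\begin{equation}\label{eq:rms}
V_0=0,\qquad V_t=\alpha V_{t-1}+(1-\alpha)\bar g_t^{\,2},\qquad G_t=\mathrm{diag}\big(1/(\lambda+\sqrt{V_t})\big).
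\end{equation}

Let $\Fc_t$ be the history up to and including $\theta_t$, before $\Dc^t$ is drawn. Our proof allows $b_t$ and $G_t$ to be any functions of this history and of $\Dc^t$. The noise $\xi_t\sim\Nc(0,I)$ is independent of both, and $\E_t$ denotes the expectation over $\xi_t$ alone. The local generator of \eqref{eq:update}, evaluated at $\theta_t$, is\footnote{The generator displayed in the appendix of \citet{li} has drift $2b_t$ and diffusion matrix $G_tG_t^\top$. We use the one that matches their update.}
\[
\tilde\Lc_t\psi=b_t\cdot\nabla\psi(\theta_t)+\tfrac12\tr\big(G_t\nabla^2\psi(\theta_t)\big).
\]
Replacing $N\bar g_t$ by the full log-likelihood gradient $g(\theta_t)$ gives $\Lc\psi(\theta_t)$. Thus $\tilde\Lc_t\psi=\Lc\psi(\theta_t)+\frac12\Delta V_t\psi(\theta_t)$, with $\Delta V_t=(N\bar g_t-g(\theta_t))^\top G_t\nabla$.

\section{Finite-time Error Analysis}
\subsection{The Bound}
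We need one condition on the Poisson solution and one on moments. Appendix A compares them with those of Li et al. Fix $r\in\{3,4\}$.

\begin{assumption}\label{ass:poisson}
There is an $r$ times differentiable function $\psi$ such that, for every $t$,
\begin{equation}\label{eq:poisson}
\E[\tilde\Lc_t\psi\mid\Fc_t]=\phi(\theta_t)-\bar\phi .
\end{equation}
There are a measurable function $W$ and a constant $A\ge1$ such that $\|D^k\psi\|\le W$ for $0\le k\le r$, and $W(z)\le A(W(x)+W(y))$ whenever $z$ lies on the segment from $x$ to $y$.
\end{assumption}

\begin{assumption}\label{ass:moments}
With $H_t=1+|b_t|+\tr G_t$, there is a constant $M$ such that $\big\|H_t^2\big(W(\theta_t)+W(\theta_{t+1})\big)\big\|_2\le M$ for every $t$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:poisson} and~\ref{ass:moments}, for any positive step sizes and every $T$,
\[
\E(\hat\phi-\bar\phi)^2\le C_0\left(\frac1{S_T}+\frac{Q_T^2}{S_T^2}+\frac{\big(\sum_{t=1}^T\epsilon_t^{r/2}\big)^2}{S_T^2}\right),
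\]
where $C_0$ depends only on $A$, $M$ and $d$.
\end{theorem}

The proof is in Appendix A. For $r=4$ the last two terms coincide. For $r=3$, Cauchy--Schwarz gives $(\sum_{t\le T}\epsilon_t^{3/2})^2\le S_TQ_T$. This yields the bound of Li et al.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{ass:steps}--\ref{ass:moments}, the bound \eqref{eq:target} holds for every $T$, even with its first term deleted. One may take $C=C_0(1+Q_\infty)$ if $r=3$, and $C=2C_0$ if $r=4$. In both cases the MSE tends to zero.
\end{corollary}

Since the first term is deleted, the choice of norm for $\Delta V_t$ does not matter. The fourth derivative serves only to make the one-step remainder $O(\epsilon_t^2)$, which is the estimate that Li et al.\ quote. Whenever that estimate is granted in $L^2$, our proof gives a constant free of $Q_\infty$ with $r=3$ as well.

\subsection{Limits of the Original Statement}
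Three one-dimensional examples account for the differences between Corollary~\ref{cor:main} and the printed theorem. They are constructed in Appendix B.

\begin{proposition}\label{prop:examples}
Each of the following occurs for the sampler \eqref{eq:update}--\eqref{eq:rms}, with a smooth posterior and a bounded test function.
\begin{enumerate}
\item[(a)] The assumptions of Li et al.\ hold, the gradients are exact, and $\psi$ and all its derivatives are bounded, but the MSE does not tend to zero.
\item[(b)] The assumptions of Li et al.\ hold, and so do Assumptions~\ref{ass:poisson} and~\ref{ass:moments} with $r=3$ and with $A,M$ independent of the step sizes. Yet no single $C$ makes \eqref{eq:target} true for all $T$ and all step sizes satisfying Assumption~\ref{ass:steps}.
\item[(c)] The posterior is $\Nc(0,1)$ and $\Gamma_t=0$, but $\Delta V_t$ is not centered. The MSE does not tend to zero for any $\alpha\in[0,1)$, any $\lambda>0$ and any step sizes satisfying Assumption~\ref{ass:steps}.
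\end{enumerate}
\end{proposition}

By (a), some control of the drift is needed. By (b), a constant independent of the step sizes requires a hypothesis beyond three derivatives of $\psi$. By (c), condition \eqref{eq:poisson} is a real restriction when the preconditioner depends on the current minibatch.

\section{Conclusion}
The finite-time bound for pSGLD follows from a central second difference, a variance inequality and a telescoping sum. The preconditioner enters the argument only through its size and through the Poisson equation, which remains a hypothesis here as in the original theorem. We have not determined whether regularity of the preconditioner alone can replace the fourth derivative of $\psi$.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{A.\quad Proof of the main theorem}
\subsection{Comparison of the assumptions}
Li et al.\ assume $\Lc\psi(\theta_t)=\phi(\theta_t)-\bar\phi$. They also treat $\Delta V_t$ as centered, when they drop the cross terms in the square of $\sum_t\epsilon_t\Delta V_t\psi$. These two properties give \eqref{eq:poisson}. Centering is automatic if $G_t$ is a function of $\theta_t$, or more generally of the past.

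They further assume $\|D^k\psi\|\le C_k\Vc^{p_k}$ for $k\le3$, where for $p\le2p_*$, $p_*=\max_kp_k$, the function $\Vc^p$ satisfies the segment inequality and $\sup_t\E\Vc^p(\theta_t)<\infty$. Take $W=(\max_kC_k)(1+\Vc^{p_*})$. This gives the rest of Assumption~\ref{ass:poisson} with $r=3$, and also $\sup_t\|W(\theta_t)\|_2<\infty$. Their hypotheses therefore imply Assumption~\ref{ass:moments} whenever $b_t$ and $G_t$ are bounded. For unbounded coefficients, as with a Gaussian prior, it suffices that $\E W(\theta_t)^4$ and $\E H_t^8$ be bounded.

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the mean of one step.

\begin{lemma}\label{lem:step}
The remainder $R_t=\E_t\psi(\theta_{t+1})-\psi(\theta_t)-\epsilon_t\tilde\Lc_t\psi$ satisfies $\|R_t\|_2\le c\,(\epsilon_t^2+\epsilon_t^{r/2})$, where $c=2A^2M\|(1+|\xi_1|)^4\|_2$.
\end{lemma}

\begin{proof}
Put $x=\theta_t$, $u=\epsilon_tb_t$, $m=x+u$ and $w=\sqrt{\epsilon_t}\,G_t^{1/2}\xi_t$, so that $\theta_{t+1}=m+w$. By two uses of the segment inequality, $W$ is at most
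\[
K=A^2\big(W(x)+W(m+w)+W(m-w)\big)
\]
on the triangle with vertices $x$ and $m\pm w$. Since $\xi_t$ and $-\xi_t$ have the same law, $\|H_t^2K\|_2\le2A^2M$. Taylor's theorem on this triangle gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\big|\tfrac12\psi(m+w)+\tfrac12\psi(m-w)-\psi(m)-\tfrac12w^\top\nabla^2\psi(m)w\big|&\le K|w|^r,\\
\big|\psi(m)-\psi(x)-u\cdot\nabla\psi(x)\big|&\le K|u|^2,\\
\big|\tfrac12w^\top\nabla^2\psi(m)w-\tfrac12w^\top\nabla^2\psi(x)w\big|&\le K|u||w|^2 ,
\end{aligned}
\end{equation}
where the odd powers of $w$ cancel in the first line. The three expressions inside the absolute values add up to
\[
\tfrac12\psi(m+w)+\tfrac12\psi(m-w)-\psi(x)-u\cdot\nabla\psi(x)-\tfrac12w^\top\nabla^2\psi(x)w .
\]
Its $\E_t$-mean is $R_t$, because $w$ is symmetric with covariance $\epsilon_tG_t$. Now $|u|\le\epsilon_tH_t$ and $|w|^2\le\epsilon_tH_t|\xi_t|^2$, so
\[
|R_t|\le(\epsilon_t^2+\epsilon_t^{r/2})\,\E_t\big[H_t^2K(1+|\xi_t|)^4\big]
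\le(\epsilon_t^2+\epsilon_t^{r/2})\,\big(\E_t[H_t^4K^2]\big)^{1/2}\,\|(1+|\xi_1|)^4\|_2 .
\]
Taking $L^2$ norms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $|\tilde\Lc_t\psi|\le H_tW(\theta_t)$, so $\|\tilde\Lc_t\psi\|_2\le M$. By \eqref{eq:poisson}, it follows that $\|\hat\phi-\bar\phi\|_2\le M$. This settles the case $S_T\le1$, so assume $S_T>1$.

By \eqref{eq:poisson} and the definition of $R_t$,
\begin{equation}\label{eq:split}
\epsilon_t\big(\phi(\theta_t)-\bar\phi\big)=\psi(\theta_{t+1})-\psi(\theta_t)-Z_t-R_t,
\end{equation}
where
\[
Z_t=\big(\psi(\theta_{t+1})-\E_t\psi(\theta_{t+1})\big)+\epsilon_t\big(\tilde\Lc_t\psi-\E[\tilde\Lc_t\psi\mid\Fc_t]\big).
\]
Applying \eqref{eq:poincare} in $\xi_t$, the first bracket has second moment at most $\epsilon_t\E|G_t^{1/2}\nabla\psi(\theta_{t+1})|^2\le M^2\epsilon_t$. The second bracket has $L^2$ norm at most $M$. Hence $\E Z_t^2\le2M^2(\epsilon_t+\epsilon_t^2)$. The $Z_t$ are orthogonal, because $Z_t$ is $\Fc_{t+1}$-measurable and $\E[Z_t\mid\Fc_t]=0$.

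Sum \eqref{eq:split} over $t\le T$. The values of $\psi$ telescope, and Lemma~\ref{lem:step} gives
\[
S_T\|\hat\phi-\bar\phi\|_2\le2M+M\sqrt{2(S_T+Q_T)}+c\Big(Q_T+\sum_{t=1}^T\epsilon_t^{r/2}\Big).
\]
Since $1\le\sqrt{S_T}$ and $\sqrt{Q_T}\le1+Q_T$, the right side is at most $(5M+c)\big(\sqrt{S_T}+Q_T+\sum_{t\le T}\epsilon_t^{r/2}\big)$. Squaring and dividing by $S_T^2$ proves the theorem with $C_0=3(5M+c)^2$.
\end{proof}

\section{B.\quad Proof of Proposition~\ref{prop:examples}}
Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}. Throughout, $d=1$. Any smooth function $\ell(\theta)$ is a log-likelihood up to a constant, namely that of the observation $0$ under $\Nc(0,e^{-2\ell(\theta)})$. In (a) and (b) we take $N=n=1$, so $\Delta V_t=0$. In both, $\psi$ and its first three derivatives are bounded, so the assumptions of Li et al.\ hold with $\Vc\equiv1$.

\subsection{(a) An uncontrolled drift}
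This is the known instability of the Euler scheme \citep{rt,msh}. Take a constant likelihood, $\lambda=1$ and $p(\theta)\propto e^{-\theta^4/2}$. Then $G_t=1$ and $b_t=-\theta_t^3$. Let
\[
\psi(\theta)=\frac1{1+\theta^2},\qquad\phi=\Lc\psi=\frac{2\theta^4}{(1+\theta^2)^2}+\frac12\psi'' .
\]
The function $\phi$ is bounded and tends to $2$ at infinity. Also $\bar\phi=0$, since $\rho\phi=\frac12(\rho\psi')'$.

Take $\epsilon_t=1/t$ and $\theta_1=3$. The event that $|\xi_t|\le t$ for all $t$ has probability $q>0$. On this event $|\theta_t|\ge3t$ for all $t$, by induction:
\[
|\theta_{t+1}|\ge|\theta_t|\,(\theta_t^2/t-1)-\sqrt t\ge23t\ge3(t+1).
\]
So $\hat\phi\to2$ on the event, and Fatou's lemma gives $\liminf_T\E(\hat\phi-\bar\phi)^2\ge4q$. \qed

\subsection{(b) Three derivatives and a uniform constant}
We let the preconditioner oscillate on a scale finer than one step. Fix a smooth nonzero $\chi:\R\to[0,1]$ with compact support in $(0,1)$, and put $\chi_j(x)=\chi(x-j)$ for $j\ge1$. For frequencies $k_j\ge1$ to be chosen, set
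\[
G(x)=2+\sum_{j\ge1}\chi_j(x)\cos(k_jx)\in[1,3],\qquad\rho(x)\propto\frac1{G(x)\cosh^2x}.
\]
This is \eqref{eq:rms} with $\alpha=0$, $\lambda=\frac14$, $\ell'=1/G-\frac14$ and prior proportional to $\rho e^{-\ell}$. The prior is proper because $|\ell'|\le\frac34$. The drift is $\frac12(G(\log\rho)'+G')=-G\tanh x$, so
\[
\Lc f=G\big(\tfrac12f''-f'\tanh x\big),\qquad H_t\le7 .
\]
Let $C_b^3$ be the Banach space of functions with bounded continuous derivatives of orders $0$ to $3$. For any $\psi\in C_b^3$, the function $\phi=\Lc\psi$ is bounded, and $\bar\phi=0$ because $\rho\phi\propto(\psi'/\cosh^2x)'$. Assumptions~\ref{ass:poisson} and~\ref{ass:moments} then hold with $r=3$ and constant $W$, whatever the step sizes.

Start at $\theta_1=0$. For a fixed $j$, write $k=k_j$, $h=h_j=k^{-3/2}$ and $T=\lceil h^{-3}\rceil$. Choose strictly decreasing steps in $[h,2h]$ for $t\le T$, and $\epsilon_t=hT/t$ afterwards. This schedule satisfies Assumption~\ref{ass:steps}, and the bracket in \eqref{eq:target} is at most $5h^2$. Write $\langle f\rangle_j=S_T^{-1}\sum_{t\le T}\epsilon_t\E f(\theta_t)$. Below, $O(\cdot)$ and $o(1)$ refer to $k\to\infty$ with $j$ fixed, and are uniform in the other frequencies.

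First we bound the time spent in the $j$th interval. Put $a_j=\frac12\int\chi_j^2(y)\cosh^{-2}y\,dy>0$, and define $v$ by $v(0)=0$ and
\[
v'(x)=2\cosh^2x\int_{-\infty}^x\frac{\chi_j^2(y)-a_j}{\cosh^2y}\,dy .
\]
Then $v'(x)=-a_j(1+e^{2x})$ for $x\le j$, and $v'(x)=a_j(1+e^{-2x})$ for $x\ge j+1$. So $v$ is bounded below, $v',v'',v'''$ are bounded, and $v$ does not depend on the frequencies. Moreover $\Lc v=G(\chi_j^2-a_j)\le3\chi_j^2-a_j$. Applying \eqref{eq:taylor} to $v$ with $r=3$ gives $\E v(\theta_{t+1})-\E v(\theta_t)=\epsilon_t\E\Lc v(\theta_t)+O(\epsilon_t^{3/2})$. Summing over $t\le T$,
\[
3\langle\chi_j^2\rangle_j\ge a_j-O\big(1/S_T+\sqrt h\big)=a_j-o(1).
\]

Next let $\psi_j=-k^{-3}\chi_j\cos kx$. Its norm in $C_b^3$ is bounded independently of $j$ and $k$, and
\[
4k\,\Lc\psi_j=\chi_j^2+4\chi_j\cos kx+\chi_j^2\cos2kx+O(1/k).
\]
For $2\le t\le T$, the law of $\theta_t$ given $\theta_{t-1}$ is Gaussian with variance at least $h$. One integration by parts shows that both oscillating terms have mean $O(k^{-1}h^{-1/2})=O(k^{-1/4})$. They vanish at $\theta_1$. Therefore
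\[
h_j^{-1}\langle\Lc\psi_j\rangle_j\ge\sqrt k\,\big(a_j/12-o(1)\big).
\]
By the uniformity, we can choose each $k_j$ so that the right side is at least $j$. This fixes the model.

The bounded linear functionals $\Lambda_j\psi=h_j^{-1}\langle\Lc\psi\rangle_j$ on $C_b^3$ now have unbounded norms. The uniform boundedness principle provides one $\psi\in C_b^3$ with $\sup_j|\Lambda_j\psi|=\infty$. For $\phi=\Lc\psi$ and the $j$th schedule, the MSE is at least $(\E\hat\phi)^2=h_j^2(\Lambda_j\psi)^2$. So \eqref{eq:target} would require $5C\ge(\Lambda_j\psi)^2$ for every $j$, which is impossible. \qed

\subsection{(c) A preconditioner that depends on the minibatch}
We borrow the pattern of one large and two small gradients that \citet{rkk} use against Adam. Take $N=3$, $n=1$, the prior $\Nc(0,1)$, and log-likelihoods $2\theta$, $-\theta$ and $-\theta$. The posterior is $\Nc(0,1)$. The $\bar g_t$ are independent uniform draws from $(2,-1,-1)$, so $\Gamma_t=0$, $V_t\in[0,4]$ and $1/(\lambda+2)\le G_t\le1/\lambda$. Starting from $\theta_1=0$,
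\[
\theta_{t+1}=\theta_t+\tfrac12\epsilon_tG_t(3\bar g_t-\theta_t)+\sqrt{\epsilon_tG_t}\,\xi_t .
\]
For large $t$, convexity of the square gives $\E\theta_{t+1}^2\le(1-\epsilon_t/(2\lambda+4))\E\theta_t^2+19\epsilon_t/\lambda$. Hence $B=\sup_t\E\theta_t^2$ is finite.

The preconditioner damps the large gradient more than the small ones. With $f(v)=1/(\lambda+\sqrt v)$,
\[
\E[G_t\bar g_t\mid\Fc_t]=\tfrac23\big[f\big(\alpha V_{t-1}+4(1-\alpha)\big)-f\big(\alpha V_{t-1}+1-\alpha\big)\big]\le-\kappa
\]
for some constant $\kappa>0$, since the bracket is continuous and negative for $V_{t-1}\in[0,4]$.

We also have $\Cov(G_t,\theta_t)\to0$. To see this, fix $s\ge1$ and let $G_t'$ be the value of $G_t$ obtained by resetting $V_{t-s}$ to zero. Then $|G_t-G_t'|\le2\alpha^{s/2}/\lambda^2$, the variable $G_t'$ is independent of $\theta_{t-s}$, and $\|\theta_t-\theta_{t-s}\|_2\to0$. Let $t\to\infty$ and then $s\to\infty$.

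Put $\mu_t=\E\theta_t$ and $\gamma_t=\E G_t\in[1/(\lambda+2),1/\lambda]$. For large $t$ we obtain $\mu_{t+1}\le\mu_t-\frac12\epsilon_t(\gamma_t\mu_t+2\kappa)$, and so
\[
\mu_{t+1}+2\kappa\lambda\le\big(1-\tfrac12\epsilon_t\gamma_t\big)(\mu_t+2\kappa\lambda).
\]
Since $\sum_t\epsilon_t\gamma_t=\infty$, it follows that $\limsup_t\mu_t\le-2\kappa\lambda$. Finally take $\phi(\theta)=L\tanh(\theta/L)$ with $L=B/(\kappa\lambda)$. This function is bounded and odd, so $\bar\phi=0$, and $|\phi(\theta)-\theta|\le\theta^2/L$. Thus $\limsup_T\E\hat\phi\le-\kappa\lambda$, and $\liminf_T\E(\hat\phi-\bar\phi)^2\ge\kappa^2\lambda^2>0$. \qed

\end{document}
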